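\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\var}{\operatorname{var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\im}{\mathrm{i}}

\begin{document}

\title[Sharp error rates for additive models]
{Sharp error rates for additive models with bounded predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the worst $L_2$ error of approximating a function on $[0,1]^n$ by
sums of functions of fewer than $m$ variables, when its vector of mixed
derivatives of order $m$ has length at most $n^{-m/2}$ everywhere. For fixed
$m$ and independent predictors, Hegland and Pestov stated the rate $n^{-m/2}$.
We show that this fails for general marginals, and that the best rate valid for
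all of them is $n^{-m/4}$. Over all distributions bounded by $K$ times the
product of their marginals, the worst error is
$\bigl(\min\{n,m+\log K\}/(nm^2)\bigr)^{m/4}$ up to a factor $C^m$, for all
$m\le n$ and $K\ge1$. For fixed $m$ and each individual product distribution on
the cube, the error is comparable to the $m$-th power of the error of
approximation by constants, up to an additive term of order $n^{-m/2}$.
Examples attain every exponent between $m/4$ and $m/2$.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the accuracy which an additive model can guarantee
when little is known about the distribution of the predictors. Let
$x_1,\dots,x_n$ take values in $[0,1]$ and have joint distribution $P$, and let
$1\le m\le n$. A real function $f\in C^m([0,1]^n)$ is to be replaced by a sum
\[
  g(x)=\sum_{S\subset[n],\ |S|<m} g_S\bigl((x_i)_{i\in S}\bigr),
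  \qquad [n]=\{1,\dots,n\}.
\]
Denote by $\A$ the space of such sums with bounded Borel terms. Following
Hegland and Pestov \cite{HP}, we measure smoothness by
\[
  |f|_m^2=\sup_x\sum_{|S|=m}|\partial_Sf(x)|^2,
  \qquad \partial_S=\prod_{i\in S}\frac{\partial}{\partial x_i}.
\]
Our goal is to find the order of magnitude of
\[
  \Err_m(P)=\sup_{|f|_m\le1}\ \inf_{g\in\A}\|f-g\|_{L_2(P)} .
\]
It is argued in \cite{HP} that the natural size of $|f|_m$ on the cube is
$n^{-m/2}$, so we call $n^{-m/2}\Err_m(P)$ the \emph{normalised error}.

For $m=1$ this is a problem about concentration of measure, since $\Err_1(P)^2$
is the largest variance of a $1$-Lipschitz function. For general $m$, the main
estimates of \cite[Theorems 3.3 and 3.4]{HP} assert that
\begin{equation}\label{claim}
  \Err_m(P)^2\le K\gamma^m \qquad\text{whenever } P\le KP^\otimes .
\end{equation}
Here $P^\otimes$ is the product of the marginals of $P$, and $\gamma\le1/4$ is a
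constant which equals the variance of $x_1$ when the marginals coincide. This
would give a normalised error $O(n^{-m/2})$ for all independent predictors.

An explicit function in Section \ref{guiding} shows that \eqref{claim} is false,
already for $K=1$ and with any constant in place of $\gamma$. What, then, is the
best bound under the same hypotheses? We prove in Subsection \ref{quasi} that
\begin{equation}\label{introA}
  \sup_{P\le KP^\otimes}\Err_m(P)^{1/m}\asymp
  \Bigl(\frac{n\,\min\{n,\,m+\log K\}}{m^2}\Bigr)^{1/4},
\end{equation}
where $\asymp$ means equality up to absolute constant factors. Thus the exponent
of $n$ in the normalised error has to be halved. On the other hand, dependence
is far cheaper than \eqref{claim} suggests: for fixed $m$ the worst normalised
error tends to zero precisely when $\log K=o(n)$.

Subsection \ref{independent} treats one distribution at a time. For every
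product measure $P$ on the cube we determine $1+\Err_m(P)^{1/m}$ up to absolute
constants. In particular, if $P^m$ denotes the product of $m$ copies of $P$,
then
\begin{equation}\label{introB}
  1+\Err_m(P^m)^{1/m}\asymp1+\Err_1(P),
\end{equation}
and $1+\Err_m(P)$ is comparable to $(1+\Err_1(P))^m$, with constants depending
only on $m$. For independent bounded predictors, therefore, ordinary
concentration governs additive approximation of every order, from above and from
below. In Subsection \ref{constant} we show that, for independent predictors
with a common marginal, the smallest constant which can replace $\gamma$ in
\eqref{claim} is the Poincar\'e constant of that marginal. Section
\ref{examples} contains examples.

Earlier work covers two parts of this picture. First, under a Poincar\'e
inequality, ANOVA terms were bounded through mixed derivatives by Roustant,
Fruth, Iooss and Kuhnt \cite{RFIK}; see also Owen \cite{Ow}. The higher order
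concentration inequalities for general smooth functions in \cite{AW,BGS,GS}
likewise assume a Poincar\'e or Sobolev-type inequality. For arbitrary
independent variables, \cite{BGS} uses finite differences instead of
derivatives.

Second, much is known for $m=1$, in the language of observable diameters. Ozawa
and Shioya \cite{OS} proved the upper bound $n^{1/4}$ for $\ell_2$-powers of a
bounded space, which Gromov had sketched, and showed it to be attained by
discrete spaces. Gozlan, Roberto and Samson \cite{GRS} proved that
dimension-free concentration is equivalent to a Poincar\'e inequality. Recently
Shioya \cite{Sh} found the exact order for densities on $[0,1]$ with a zero of
power type, by moving a little mass so as to obtain a Poincar\'e inequality. We
use that idea too. The additional ingredients are an extrapolation formula which
makes it work in every order $m$, and a duality argument which shows that it is
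optimal for all marginals. We know of no earlier version of \eqref{introA} or
\eqref{introB} for $m\ge2$.

\section{Guiding observations}\label{guiding}

\subsection{Conventions}
The letters $c,C$ denote positive absolute constants, which may change from line
to line. We write
\[
  d_{p,P}(f)=\inf_{g\in\A}\|f-g\|_{L_p(P)} .
\]
In lower bounds we allow complex $f$ and $g$. Passing to the real or the
imaginary part shows that then
\begin{equation}\label{complex}
  d_{2,P}(f)^2\le2\,\Err_m(P)^2\,|f|_m^2 .
\end{equation}

Given a product measure $P$, let $E_i$ be integration in $x_i$ with respect to
its marginal, and put $D_i=I-E_i$, $E_S=\prod_{i\in S}E_i$ and
$D_S=\prod_{i\in S}D_i$. The ANOVA terms $f_S=D_SE_{[n]\setminus S}f$ are
orthogonal in $L_2(P)$, and (see \cite{ES,HP})
\begin{equation}\label{anova}
  D_Sf=\sum_{S'\supset S}f_{S'},\qquad
  d_{2,P}(f)^2=\sum_{|S|\ge m}\|f_S\|_2^2 .
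\end{equation}

\subsection{What a Poincar\'e inequality gives}
The \emph{Poincar\'e constant} $\kappa(\mu)\in[0,\infty]$ of a probability
measure $\mu$ on $[0,1]$ is the infimum of the numbers $k\ge0$ such that
$\var_\mu g\le k\int g'^2\,d\mu$ for all $g\in C^1[0,1]$. The following estimate
is known; compare \cite{RFIK} and \cite[Theorem 1.8]{BGS}.

\begin{lemma}\label{poincare}
If $P=\bigotimes_i\mu_i$ and $\kappa(\mu_i)\le k$ for all $i$, then
\[
  d_{2,P}(f)^2\le k^m\sum_{|S|=m}\|\partial_Sf\|_2^2\le k^m|f|_m^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{anova}, $d_{2,P}(f)^2\le\sum_{|S|=m}\|D_Sf\|_2^2$. Since $\partial_i$
commutes with $D_j$ for $j\ne i$, the Poincar\'e inequality can be applied in
each variable of $S$ in turn.
\end{proof}

\subsection{An oscillating product}
Our main lower bounds come from products of complex functions of one variable.

\begin{lemma}\label{product}
Let $k>0$, and let $h_i\colon[0,1]\to\mathbb C$ be smooth functions with
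$|h_i|^2+k|h_i'|^2\le1$. Then $f=\prod_ih_i(x_i)$ satisfies $|f|_m^2\le k^{-m}$.
Consequently, for every product measure $P$,
\[
  \Err_m(P)^2\ge\frac{k^m}2\sum_{|S|=m}\ \prod_{i\in S}\var h_i
  \prod_{i\notin S}|Eh_i|^2 ,
\]
where $\var h=E|h-Eh|^2$.
\end{lemma}

\begin{proof}
At every point,
$\sum_{S\subset[n]}k^{|S|}|\partial_Sf|^2=\prod_i(|h_i|^2+k|h_i'|^2)\le1$.
Moreover $f_S=\prod_{i\in S}(h_i-Eh_i)\prod_{i\notin S}Eh_i$. Now use
\eqref{complex} and \eqref{anova}.
\end{proof}

For $\theta>0$ put
\[
  \varphi(x)=\sin^2\frac{\pi x}2,\quad \psi=\varphi(1-\varphi),\quad
  h=e^{\theta(\im\varphi-\psi)},\quad f_\theta(x)=\prod_{i=1}^nh(x_i).
\]
Since $\psi'^2\le\varphi'^2=\pi^2\psi$, we have
$|h|^2+|h'|^2/(\pi^2\theta)\le e^{-2\theta\psi}(1+2\theta\psi)\le1$. Hence
\begin{equation}\label{ftheta}
  |f_\theta|_m^2\le(\pi^2\theta)^m,\qquad
  f_\theta(x)=e^{\im\theta(x_1+\dots+x_n)}\quad\text{for }x\in\{0,1\}^n .
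\end{equation}
The damping by $\psi$ is invisible at the vertices, and it makes the derivative
bound independent of $n$.

Let $P_0$ be the uniform distribution on $\{0,1\}^n$, and take
$\theta=2\arcsin\sqrt{m/n}\le\pi\sqrt{m/n}$. Then $\var h=m/n$ and
$|Eh|^2=1-m/n$. As $\binom nm(m/n)^m(1-m/n)^{n-m}\ge e^{-m}$, Lemma
\ref{product} gives
\begin{equation}\label{vertices}
  \Err_m(P_0)^2\ge\tfrac12\,(e\pi^3)^{-m}\,(n/m)^{m/2}.
\end{equation}
For each $m$ this contradicts \eqref{claim} once $n$ is large. Atoms are not
responsible, as Subsection \ref{gap} will show.

The difficulty in the proof of \cite[Theorem 3.3]{HP} is that the derivatives
belonging to different sets $S$ are evaluated at different points. That proof is
valid if $|f|_m^2$ is replaced by the larger quantity
$\sum_{|S|=m}\sup_x|\partial_Sf(x)|^2$. The simulations in \cite{HP} use uniform
and normal marginals. These satisfy a Poincar\'e inequality, so the rate
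reported there is correct.

\section{Worst errors of best additive approximations}\label{main}

\subsection{An extrapolation formula}
Let $M_1,\dots,M_n$ be Markov kernels on $[0,1]$, with $M_i$ acting on the $i$-th
variable. Put
\[
  M_B=\prod_{i\in B}M_i,\quad T_s=\prod_{i=1}^n\bigl((1-s)I+sM_i\bigr),\quad
  \Delta_i(x)=\int(x-y)^2M_i(x,dy).
\]
Let $N=2m-1$. Assign each index, independently and uniformly, to one of the
blocks $B_1,\dots,B_N$, and write $\mathbf E$ for the average over this
assignment. For $0\le j<m$ define
\[
  V_j=\mathbf E\bigl[(I-M_{B_1})\cdots(I-M_{B_m})\,
  M_{B_{m+1}}\cdots M_{B_{m+j}}\bigr].
\]
The next result recovers $f$ from its perturbations $T_sf$ with $s\ge1/2$, up to
a remainder which involves only mixed derivatives. Its role is that of the
higher order Steklov means in classical approximation theory \cite{DL}; random
blocks are a standard decoupling device.

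\begin{theorem}\label{extrapolation}
There are real numbers $a_j,b_j$, depending only on $m$, such that
$\sum|a_j|\le9^m$, $\sum|b_j|\le9^m$ and
\begin{equation}\label{identity}
  f=\sum_{j=m}^Na_jT_{j/N}f+\sum_{j=0}^{m-1}b_jV_jf .
\end{equation}
Moreover, at every point $x$,
\begin{equation}\label{remainder}
  |V_jf(x)|^2\le\frac{|f|_m^2}{N^m}
  \sum_{i_1,\dots,i_m\ \mathrm{distinct}}
  \Delta_{i_1}(x_{i_1})\cdots\Delta_{i_m}(x_{i_m}).
\end{equation}
\end{theorem}

\begin{proof}
In the expansion $1=\sum_l\binom Nlz^l(1-z)^{N-l}$, the terms with $l\ge m$ are
divisible by $z^m$, and the others by $(1-z)^m$. Hence
\[
  1=\sum_{j=m}^Na_jz^j+\sum_{j=0}^{m-1}b_jz^j(1-z)^m ,
\]
where $\sum|a_j|$ and $\sum|b_j|$ are at most $\sum_l\binom Nl2^{N-l}=3^N$. For
every $L\subset[N]$ we have $\mathbf E\prod_{l\in L}M_{B_l}=T_{|L|/N}$. So the
linear map $z^j\mapsto T_{j/N}$ sends $1$ to $I$ and $z^j(1-z)^m$ to $V_j$. This
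proves \eqref{identity}.

Fix $x$ and the blocks, and let $Y_i$ be independent with laws
$M_i(x_i,\cdot)$. The operator in the definition of $V_j$, applied to $f$ at
$x$, is the expectation of an $m$-fold difference of $f$ whose $l$-th increment
is the restriction of $Y-x$ to $B_l$. Up to sign, this difference is an average
of
\[
  \sum_{i_1\in B_1,\dots,i_m\in B_m}
  \partial_{\{i_1,\dots,i_m\}}f(\xi)\prod_{l=1}^m(Y_{i_l}-x_{i_l})
\]
over points $\xi$ of the cube. Each set $\{i_1,\dots,i_m\}$ occurs at most once,
and all derivatives are taken at the same point. By the Cauchy--Schwarz
inequality, the square of the difference is at most
$|f|_m^2\prod_{l\le m}\sum_{i\in B_l}(Y_i-x_i)^2$. Averaging over $Y$ and the
blocks gives \eqref{remainder}.
\end{proof}

If $P=\bigotimes_i\mu_i$, put $P_s=\bigotimes_i((1-s)\mu_i+s\mu_iM_i)$ for
$0<s\le1$. The operator $T_s$ preserves $\A$, and by Jensen's inequality it is a
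contraction from $L_p(P_s)$ to $L_p(P)$. Thus \eqref{identity} implies
\begin{equation}\label{transfer}
  d_{p,P}(f)\le9^m\Bigl(\sup_{1/2\le s\le1}d_{p,P_s}(f)
  +\max_j\|V_jf\|_{L_p(P)}\Bigr).
\end{equation}

\subsection{Independent predictors}\label{independent}
Let $\mu$ be a probability measure on $[0,1]$, let $a$ be its smallest median,
and let $k\ge8$. A \emph{$k$-smoothing} of $\mu$ is a pair $(X,Y)$ of random
variables in $[0,1]$ such that $X$ has law $\mu$ and
\begin{equation}\label{hardy}
  Eg(X)^2+Eg(Y)^2\le k\,Eg'(Y)^2
  \quad\text{for all $g\in C^1[0,1]$ with $g(a)=0$}.
\end{equation}
Let $\delta_\mu(k)$ be the infimum of $E(X-Y)^2$ over all $k$-smoothings. Then
\begin{equation}\label{delta}
  \delta_\mu(k)\le2/k,\qquad
  \delta_\mu(2k/t)\le t\,\delta_\mu(k)\quad(0<t\le1).
\end{equation}
For the first bound, obtain $Y$ by replacing $X$, with probability $2/k$, by an
independent uniform point, and use $\sup g^2\le\int_0^1g'^2\,dx$. For the
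second, take a $k$-smoothing and reset $Y$ to $X$ with probability $1-t$.

The following lemma turns a large cost of smoothing into a factor for Lemma
\ref{product}. We use Sion's minimax theorem \cite{Si} in this form: if $\Psi$
is convex and continuous in a variable $\pi$ ranging over a compact convex set,
and concave and continuous in a variable $w$ ranging over a convex set (both in
topological vector spaces), then $\min_\pi\sup_w\Psi=\sup_w\min_\pi\Psi$.

\begin{lemma}\label{duality}
Let $k\ge8$ and $0<\eta<\delta_\mu(k)/k$. There is a smooth function
$h\colon[0,1]\to\mathbb C$ with
\[
  |h|^2+\frac k9|h'|^2\le1,\qquad \var_\mu h\ge\frac\eta{96},\qquad
  \Bigl|\int h\,d\mu\Bigr|\ge e^{-2\eta}.
\]
\end{lemma}

\begin{proof}
Let $\pi$ range over the probability measures on $[0,1]^2$ with first marginal
$\mu$; they form a weakly compact convex set. Let $w$ range over the nonnegative
functions in $C[0,1]$. Put $\Phi_w(x)=\int_a^x\sqrt w$ and
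\[
  \Psi(\pi,w)=\int\Bigl[(x-y)^2+\frac{\Phi_w(x)^2+\Phi_w(y)^2}k-w(y)\Bigr]
  \,d\pi(x,y).
\]
This function is continuous in each argument and affine in $\pi$. It is concave
in $w$, because $\Phi_w(x)^2$ is the integral of $\sqrt{w(s)w(t)}$ over a
square.

If $\pi$ is the law of a $k$-smoothing, then $\Psi(\pi,0)\ge\delta_\mu(k)$.
Otherwise some $g$ violates \eqref{hardy}. Since $|\Phi_{g'^2}|\ge|g|$, we then
have $\Psi(\pi,tg'^2)\to\infty$ as $t\to\infty$. By the minimax theorem there is
a single $w$ such that $\Psi(\pi,w)>k\eta$ for all $\pi$.

Put $v=\sqrt w$ and
\[
  u(x)=\max_{y\in[0,1]}\bigl(v(y)-2|x-y|\bigr),\qquad U(x)=\int_a^xu .
\]
The function $u$ is $2$-Lipschitz and $u\ge v$, so $|\Phi_w|\le|U|$. Let
$y=y(x)$ be the smallest maximiser, which is a Borel function of $x$. Then
$v(y)=u(x)+2|x-y|$, and hence $v(y)^2\ge u(x)^2+4(x-y)^2$. For $s$ between $x$
and $y$ we have $v(s)\le u(x)+2|x-s|\le v(y)$, and hence
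$|\Phi_w(y)|\le|U(x)|+v(y)$. As $k\ge8$, the integrand of $\Psi$ at $(x,y(x))$
is at most
\[
  (x-y)^2+\frac3kU(x)^2-\frac34v(y)^2\le\frac3kU(x)^2-\frac34u(x)^2 .
\]
Writing $E$ for integration with respect to $\mu$, we conclude that
\[
  \frac3kEU^2>k\eta+\frac34Eu^2 .
\]
This strict inequality survives if $u$ is replaced by a Bernstein polynomial of
high degree, which is again nonnegative and $2$-Lipschitz, and $U$ is changed
accordingly. After multiplying $u$ by a number in $(0,1)$ we have
\[
  EU^2=\tfrac13k^2\eta,\qquad Eu^2\le\tfrac43k\eta .
\]
By \eqref{delta}, $k\eta\le1/4$. Therefore $\min u\le1$, which gives $u\le3$ and
$|U|\le3$.

Define $h=\exp\bigl((\im U-u^2)/k\bigr)$. Then $|h'|^2\le17|h|^2u^2/k^2$, so
\[
  |h|^2+\frac k9|h'|^2\le e^{-2u^2/k}(1+2u^2/k)\le1 .
\]
The function $Z=\operatorname{Im}h=e^{-u^2/k}\sin(U/k)$ has the sign of $U$, and
$|Z|\ge|U|/(4k)$. In particular $0$ is a median of $Z$, whence
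$(EZ)^2\le\max\{EZ_+,EZ_-\}^2\le\frac12EZ^2$. It follows that
$\var h\ge\frac12EZ^2\ge\eta/96$. Finally,
$\operatorname{Re}h\ge1-u^2/k-U^2/(2k^2)$ gives
$|Eh|\ge1-\frac32\eta\ge e^{-2\eta}$.
\end{proof}

For $P=\bigotimes_{i=1}^n\mu_i$ define
\[
  \omega_m(P)=\inf\Bigl\{k\ge8:\ \sum_{i=1}^n\delta_{\mu_i}(k)\le km\Bigr\}.
\]
By \eqref{delta}, $\omega_m(P)\le\max\{8,\sqrt{2n/m}\}$.

\begin{theorem}\label{powerlaw}
For every product probability measure $P$ on $[0,1]^n$ and every $1\le m\le n$,
\begin{equation}\label{formula}
  c\,\omega_m(P)\le1+\Err_m(P)^{2/m}\le C\,\omega_m(P).
\end{equation}
Consequently $1+\Err_m(P^m)^{1/m}\asymp1+\Err_1(P)$, and
\begin{equation}\label{sameP}
  c\,m^{-1/4}\bigl(1+\Err_1(P)\bigr)\le1+\Err_m(P)^{1/m}
  \le C\bigl(1+\Err_1(P)\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Suppose first that $k\ge8$ and $\sum_i\delta_{\mu_i}(k)\le km$. Choose
$k$-smoothings with $\sum_iE(X_i-Y_i)^2\le2km$, and let $M_i$ be the conditional
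law of $Y_i$ given $X_i$. For $s\ge1/2$, the $i$-th marginal $\nu$ of $P_s$
satisfies
\[
  \var_\nu g\le k\,Eg'(Y_i)^2\le2k\int g'^2\,d\nu
\]
by \eqref{hardy}. So $d_{2,P_s}(f)^2\le(2k)^m|f|_m^2$ by Lemma \ref{poincare}.
Integrating \eqref{remainder} and using independence, we get
\[
  \|V_jf\|_{L_2(P)}^2\le(2km/N)^m|f|_m^2\le(2k)^m|f|_m^2 .
\]
Now \eqref{transfer} gives $\Err_m(P)\le2\cdot9^m(2k)^{m/2}$, and the upper bound
in \eqref{formula} follows.

The lower bound is trivial if $\omega_m(P)=8$. Otherwise let
$8\le k<\omega_m(P)$, so that $\sum_i\delta_{\mu_i}(k)>km$. Put
\[
  \eta_i=m\,\delta_{\mu_i}(k)\Big/\sum_j\delta_{\mu_j}(k).
\]
These numbers lie in $[0,1]$ and add up to $m$. If $\eta_i>0$, take $h_i$ from
Lemma \ref{duality}; if $\eta_i=0$, take $h_i=1$. Lemma \ref{product} gives
\[
  \Err_m(P)^2\ge\frac12\Bigl(\frac k9\Bigr)^m96^{-m}e^{-4m}
  \sum_{|S|=m}\prod_{i\in S}\eta_i .
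\]
The last sum equals $E\binom Jm$, where $J$ is a sum of independent Bernoulli
variables with means $\eta_i$. It is at least $1$, because
$\binom jm\ge j-m+1$ for all integers $j\ge0$. Letting $k\uparrow\omega_m(P)$
completes the proof of \eqref{formula}.

By definition $\omega_m(P^m)=\omega_1(P)$ and $\omega_m(P)\le\omega_1(P)$. The
second part of \eqref{delta}, with $t=m^{-1/2}$, gives
$\omega_1(P)\le2\sqrt m\,\omega_m(P)$. The remaining assertions follow.
\end{proof}

\subsection{Quasi-independent predictors}\label{quasi}
To pass from $P^\otimes$ to $P$ at a logarithmic price, we need approximation in
$L_p$ with the right growth in $p$, and also in the uniform norm. In both cases
we take $M_i=E_i$ for a suitable product measure. Then $T_s=\prod_i(I-sD_i)$ and
\begin{equation}\label{derivative}
  \Bigl(-\frac d{ds}\Bigr)^jT_s=j!\sum_{|S|=j}D_S\prod_{i\notin S}(I-sD_i).
\end{equation}
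In particular, the Taylor polynomial of $s\mapsto T_sf$ of degree $m-1$ at
$s=1$ takes its values in $\A$.

\begin{lemma}\label{uniform}
There is $g\in\A$ with $\sup|f-g|\le2\binom nm^{1/2}|f|_m$.
\end{lemma}

\begin{proof}
Use Lebesgue measure, for which $|D_Sf|\le E_S|\partial_Sf|$. Fix $x$ and
$0<s\le1$. Let $B$ contain each index independently with probability $s$, and
obtain $Y$ from $x$ by drawing the coordinates in $B$ independently and
uniformly. By \eqref{derivative} and the Cauchy--Schwarz inequality,
\begin{align*}
  \frac1{m!}\Bigl|\frac{d^m}{ds^m}T_sf(x)\Bigr|
  &\le s^{-m}E\sum_{S\subset B,\ |S|=m}|\partial_Sf(Y)|\\
  &\le s^{-m}|f|_m\Bigl(E\binom{|B|}m\Bigr)^{1/2}
  =s^{-m/2}\binom nm^{1/2}|f|_m .
\end{align*}
Since $T_0f=f$ and $m\int_0^1s^{m-1}s^{-m/2}\,ds=2$, Taylor's formula gives the
result.
\end{proof}

\begin{lemma}\label{moments}
Let $t>0$, and let $\nu=\bigotimes_i\nu_i$, where each $\nu_i$ is a probability
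measure on $[0,1]$ with $\nu_i\ge t\,dx$. Then for $2\le p<\infty$,
\[
  d_{p,\nu}(f)\le(Cp/t)^{m/2}|f|_m .
\]
\end{lemma}

\begin{proof}
All norms and operators refer to $\nu$. For $B\subset[n]$ put
$Q_B=\sum_{i\in B}D_iE_{B\setminus\{i\}}$. Let $G$ be a $C^1$ function with
values in a Euclidean space, and let $\nabla_BG=(\partial_iG)_{i\in B}$ carry
the Hilbert--Schmidt norm. We claim that
\begin{equation}\label{first}
  \max\bigl\{\|(I-E_B)G\|_p,\ \|Q_BG\|_p\bigr\}
  \le2\sqrt{p/t}\,\|\nabla_BG\|_p .
\end{equation}
By fixing the other variables we may assume that $B=[n]$.

For a function of one variable,
$(\osc g)^2\le\int_0^1g'^2\,dx\le t^{-1}\int g'^2\,d\nu_i$. Hence
$\kappa(\nu_i)\le1/t$. Also, with $\Ent F=E[F\log(F/EF)]$, the inequality
$\log z\le z-1$ gives
\[
  \Ent(g^2)\le\frac{\var(g^2)}{Eg^2}\le2(\osc g)^2\le\frac2t\,Eg'^2 .
\]
This logarithmic Sobolev inequality passes to the product $\nu$ with the same
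constant \cite[Chapter 5]{Le}. We now use the argument of Aida and Stroock
\cite{AS}. For a positive $C^1$ function $g$ on the cube and $2\le r\le p$, the
inequality applied to $g^{r/2}$, followed by H\"older's inequality, yields
\[
  \frac d{dr}\|g\|_r^2=\frac2{r^2}\|g\|_r^{2-r}\Ent(g^r)
  \le\frac1t\|\nabla g\|_p^2 .
\]
Take $g=(\e+|G-EG|^2)^{1/2}$, integrate in $r$, and let $\e\to0$. Bounding
$\|G-EG\|_2$ by the case $m=1$ of Lemma \ref{poincare}, we get
$\|G-EG\|_p^2\le(p-1)t^{-1}\|\nabla G\|_p^2$.

The summands $Z_i=D_iE_{[n]\setminus\{i\}}G$ of $Q_{[n]}G$ are independent and
centred, and
\[
  \|Z_i\|_\infty^2\le\int_0^1|E_{[n]\setminus\{i\}}\partial_iG|^2\,dx_i
  \le t^{-1}E|\partial_iG|^2 .
\]
Symmetrisation and Khintchine's inequality give
$\|\sum Z_i\|_p\le2\sqrt p\,(\sum\|Z_i\|_\infty^2)^{1/2}$. This proves
\eqref{first}.

If $B$ and $B'$ are disjoint, then $\nabla_B$ commutes with $E_{B'}$ and
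$Q_{B'}$. So for disjoint $B_1,\dots,B_m$ we can apply \eqref{first} $m$ times.
The tensor $\nabla_{B_1}\cdots\nabla_{B_m}f$ has length at most $|f|_m$.
Therefore, with $H=(4p/t)^{m/2}|f|_m$,
\begin{equation}\label{blocks}
  \|(I-E_{B_1})\cdots(I-E_{B_m})f\|_p\le H,\qquad
  \|Q_{B_1}\cdots Q_{B_m}f\|_p\le H .
\end{equation}

Apply \eqref{identity} with $M_i=E_i$. The first bound in \eqref{blocks} gives
$\|V_jf\|_p\le H$. To treat $T_sf$, form disjoint random blocks by sending each
index, independently, to $B_l$ with probability $s/m$ for $l=1,\dots,m$, and to
no block with probability $1-s$. Expanding the product shows that the mean of
$Q_{B_1}\cdots Q_{B_m}$ is $(s/m)^m$ times the operator \eqref{derivative} with
$j=m$. By the second bound in \eqref{blocks}, the $m$-th derivative of $T_sf$
has $L_p$ norm at most $(2m)^mH$ for $1/2\le s\le1$. Taylor's formula at $s=1$
now gives
\[
  d_{p,\nu}(T_sf)\le\frac{2^{-m}}{m!}(2m)^mH\le e^mH\qquad(1/2\le s\le1).
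\]
Altogether $d_{p,\nu}(f)\le9^m(e^m+1)H$.
\end{proof}

\begin{theorem}\label{worst}
Let $1\le m\le n$ and $K\ge1$, and put $\ell=\min\{n,m+\log K\}$. Then
\[
  c^m\Bigl(\frac{n\ell}{m^2}\Bigr)^{m/4}\le\sup_P\Err_m(P)
  \le C^m\Bigl(\frac{n\ell}{m^2}\Bigr)^{m/4},
\]
where $P$ ranges over the probability measures on $[0,1]^n$ with
$P\le KP^\otimes$. The same bounds hold if $P$ is also required to have a
smooth, strictly positive density.
\end{theorem}

The last assertion places the lower bound within the class of quasi-independent
distributions of \cite{HP}, for which $P$ and $P^\otimes$ must have the same
null sets.

\begin{proof}
\emph{Upper bound.} Let $|f|_m\le1$. If $\ell=n$, use Lemma \ref{uniform} and
$\binom nm\le(en/m)^m$. Otherwise $\ell=m+\log K$. Put $p=2\ell/m\ge2$ and
$\e=\sqrt{\ell/n}$. Then
\[
  d_{2,P}(f)\le d_{p,P}(f)\le K^{1/p}d_{p,P^\otimes}(f)
  \le e^{m/2}d_{p,P^\otimes}(f).
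\]
Let $M_i$ replace $x_i$ by a uniform point with probability $\e$, and keep it
otherwise. Then $\Delta_i\le\e$, and for $s\ge1/2$ every marginal of
$(P^\otimes)_s$ is at least $(\e/2)\,dx$. By \eqref{transfer}, Lemma
\ref{moments} and \eqref{remainder},
\[
  d_{p,P^\otimes}(f)\le9^m\bigl((Cp/\e)^{m/2}+(n\e/m)^{m/2}\bigr).
\]
Both $p/\e$ and $n\e/m$ are at most $2\sqrt{n\ell}/m$.

\emph{Lower bound.} If $\ell\le9m$, then \eqref{vertices} suffices. Otherwise put
$\lambda=\ell-m$, so that $8m<\lambda\le\min\{n,\log K\}$. Define
\[
  q=\Bigl\lfloor\frac{\sqrt{n\lambda}}{2m}\Bigr\rfloor,\qquad
  W=\{j\in\mathbb Z:\ |j-n/2|\le mq\}.
\]
Then $\sqrt{n\lambda}/4\le mq\le\sqrt{n\lambda}/2\le n/2$ and
$|W|\ge2mq\ge\sqrt{2n}$. Choose $J$ uniformly in $W$, and then a uniform vertex
of the cube with coordinate sum $J$. Call the resulting distribution
$P^{(\lambda)}$. By symmetry, the product of its marginals is $P_0$.

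For $0\le j\le n$ we have
\[
  2^{-n}\binom nj\ge(2n)^{-1/2}e^{-nD}\ge(2n)^{-1/2}e^{-4(j-n/2)^2/n},
\]
where $D$ is the relative entropy of the Bernoulli law with mean $j/n$ with
respect to the one with mean $1/2$. The first inequality is
\cite[Chapter 10, Lemma 7]{MS}, and is trivial for $j=0,n$; the second follows
from $\log z\le z-1$. Hence
\[
  \frac{dP^{(\lambda)}}{dP_0}\le\frac{\sqrt{2n}}{|W|}\,e^{4m^2q^2/n}
  \le e^\lambda\le K .
\]

Consider $f_\theta$ with $\theta=\pi/q$, and let $g$ be a complex additive
approximation. Averaging $g$ over permutations of the coordinates does not
increase the error in $L_2(P^{(\lambda)})$. After this, $g$ is on the vertices a
polynomial in $J$ of degree less than $m$. The residual
$r(j)=e^{\im\pi j/q}-g(j)$ therefore satisfies
\[
  \sum_{l=0}^m(-1)^l\binom mlr(j+lq)=2^me^{\im\pi j/q},
  \quad\text{so}\quad
  2^{-m}\sum_{l=0}^m\binom ml|r(j+lq)|^2\ge1 .
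\]
Summing over all $j$ with $j,j+mq\in W$, we get
$\sum_{j\in W}|r(j)|^2\ge|W|-mq\ge|W|/2$. By \eqref{complex} and \eqref{ftheta},
\[
  \Err_m(P^{(\lambda)})^2\ge\tfrac14(q/\pi^3)^m\ge c^m(n\ell/m^2)^{m/2}.
\]

\emph{Densities.} Let $P$ be $P_0$ or $P^{(\lambda)}$. Let $M$ be the kernel
which replaces each $x_i$, independently, by a normal variable with mean $x_i$
and variance $\sigma^2$, conditioned to lie in $[0,1]$. Then $PM$ has a smooth
positive density, and $PM\le KP^\otimes M=K(PM)^\otimes$. Since $M$ preserves
$\A$, Jensen's inequality gives
\[
  d_{2,PM}(f)\ge d_{2,P}(Mf)\ge d_{2,P}(f)-\sup|f-Mf| .
\]
The last term tends to zero with $\sigma$.
\end{proof}

\subsection{The best dimension-free constant}\label{constant}
When the errors do stay bounded as $n$ grows, one may ask whether the supremum
in $|f|_m$ allows a better constant than that of Lemma \ref{poincare}. It does
not. As in \cite{GRS}, the proof works at the scale of the central limit
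theorem.

\begin{theorem}\label{limit}
For every probability measure $\mu$ on $[0,1]$ and every fixed $m$,
\[
  \sup_{n\ge m}\Err_m(\mu^n)^2=\lim_{n\to\infty}\Err_m(\mu^n)^2
  =\kappa(\mu)^m\in[0,\infty].
\]
\end{theorem}

\begin{proof}
Lemma \ref{poincare} gives the upper bound. Let $0<k<\kappa(\mu)$. By density in
$C^1$, there is a polynomial $\phi$ with $E\phi=0$, $E\phi^2=1$ and
$E\phi'^2<1/k$. Choose a smooth function $\chi$ with values in $[0,1]$ which
equals $1$ near $E\phi'^2$ and vanishes on $[1/k,\infty)$. Fix $\theta>0$, let
$F(z)=\operatorname{Re}\bigl((\im\theta)^{-m}e^{\im\theta z}\bigr)$, and put
\[
  Z=\frac1{\sqrt n}\sum_i\phi(x_i),\qquad R=\frac1n\sum_i\phi'(x_i)^2,\qquad
  f=F(Z)\chi(R).
\]
Uniformly in $x$ and in $S$ with $|S|=m$,
\[
  \partial_Sf=n^{-m/2}F^{(m)}(Z)\chi(R)\prod_{i\in S}\phi'(x_i)
  +O(n^{-(m+1)/2}).
\]
The squares of the main terms add up to at most $\chi(R)^2R^m/m!$. Hence
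$|f|_m\le(k^mm!)^{-1/2}+O(n^{-1/2})$.

The function $G=\binom nm^{-1/2}\sum_{|S|=m}\prod_{i\in S}\phi(x_i)$ has norm one
in $L_2(\mu^n)$ and is orthogonal to $\A$. By the law of large numbers,
$\|f-F(Z)\|_2\to0$. Furthermore,
\[
  E[F(Z)G]=\binom nm^{1/2}\operatorname{Re}\Bigl[(\im\theta)^{-m}
  \bigl(E\phi e^{\im\theta\phi/\sqrt n}\bigr)^m
  \bigl(Ee^{\im\theta\phi/\sqrt n}\bigr)^{n-m}\Bigr],
\]
which tends to $e^{-\theta^2/2}/\sqrt{m!}$. Thus
$\liminf_n\Err_m(\mu^n)^2\ge e^{-\theta^2}k^m$. Let $\theta\to0$ and
$k\uparrow\kappa(\mu)$.
\end{proof}

\section{Examples}\label{examples}

The first three examples show what the theorems say about particular marginals.
The last one concerns the choice of the approximating function.

\subsection{Example 1: the uniform distribution}
Lebesgue measure on $[0,1]$ has Poincar\'e constant $1/\pi^2$ and variance
$1/12$. After rescaling to $[-1,1]^n$, Theorem \ref{limit} says that the best
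constant, valid for all $n$, in the bound for the squared error is
$(4/\pi^2)^m$. This exceeds the value $3^{-m}$ given in \cite{HP}.

\subsection{Example 2: two clusters}\label{gap}
Let $\mu$ be uniform on $[0,\frac13]\cup[\frac23,1]$. Choose a smooth map
$\tau\colon[0,1]\to[0,1]$ with $|\tau'|\le4$ which equals $0$ on the first
interval and $1$ on the second. Composing $f$ with $\tau$ in every variable
multiplies $|f|_m$ by at most $4^m$. So the computation leading to
\eqref{vertices}, together with Theorem \ref{worst}, gives
\[
  \Err_m(\mu^n)^{1/m}\asymp(n/m)^{1/4}\qquad(1\le m\le n).
\]
Thus one bounded density attains the worst rate for all $n$ and $m$ at once. The
example also shows that the factor $m^{-1/4}$ in \eqref{sameP} cannot be
improved.

\subsection{Example 3: a density with one zero}
Let $\mu$ have density proportional to $|x-\frac12|^\alpha$, where $\alpha>1$. In
this example constants may depend on $\alpha$, and $0<r\le1/4$.

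Let $Y=X$ if $|X-\frac12|>r$, and otherwise let $Y$ be uniform on
$[\frac12-r,\frac12+r]$. The density $\rho$ of $Y$ satisfies
$\int_0^1dx/\rho\le Cr^{1-\alpha}$, and
$\sup g^2\le Eg'(Y)^2\int_0^1dx/\rho$ whenever $g(\frac12)=0$. So $(X,Y)$ is a
$Cr^{1-\alpha}$-smoothing, of cost at most $Cr^{\alpha+3}$.

Conversely, test \eqref{hardy} with $g'(x)=(r-|x-\frac12|)_+$. Since $g'$ is
$1$-Lipschitz,
\[
  cr^4\le Eg(X)^2\le2k\,Eg'(X)^2+2k\,\delta_\mu(k)
  \le Ckr^{\alpha+3}+2k\,\delta_\mu(k).
\]
Taking $r$ to be a suitable multiple of $k^{-1/(\alpha-1)}$ in each of the two
estimates, we find that $\delta_\mu(k)$ is of order
$k^{-(\alpha+3)/(\alpha-1)}$ for large $k$. Hence $\omega_m(\mu^n)$ is of order
$(n/m)^{(\alpha-1)/(2\alpha+2)}$. By Theorem \ref{powerlaw}, for fixed $m$ and
$n\to\infty$ the normalised error has exact order
\[
  n^{-\frac m4\cdot\frac{\alpha+3}{\alpha+1}} .
\]
Every exponent strictly between $m/4$ and $m/2$ occurs. For $m=1$ the order of
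$\Err_1(\mu^n)$ agrees with that of the observable diameter found in \cite{Sh}.

\subsection{Example 4: where the ANOVA truncation diverges}
For dependent predictors, \cite{HP} proposes to use the ANOVA truncation
computed from $P^\otimes$. For fixed $m\ge3$ this choice does not attain the
bound of Theorem \ref{worst}.

Let $8m<\lambda\le n$ and $P=\frac12(P_0+P^{(\lambda)})$. This distribution has
the same null sets as $P^\otimes=P_0$, and $P\le e^\lambda P_0$. Take
$\theta=n^{-1/2}$. On the vertices,
$f_\theta=\prod_i\bigl(z_0+z_1(2x_i-1)\bigr)$ with $|z_0|=\cos(\theta/2)$ and
$|z_1|=\sin(\theta/2)$. The truncation $g=\sum_{|S|<m}(f_\theta)_S$ is a
polynomial in the coordinate sum, and its difference of order $m-1$ with step
$q$ is the constant $z_0^{n-m+1}(2z_1q)^{m-1}$. Summing over $W$ as in the proof
of Theorem \ref{worst}, we get
\[
  \|g\|_{L_2(P)}^2\ge\tfrac14|z_0|^{2n}(|z_1|q)^{2m-2}\ge c_m\lambda^{m-1},
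\]
where $c_m>0$ depends only on $m$.

By \eqref{ftheta}, the function $f=\pi^{-m}n^{-m/4}f_\theta$ satisfies
$|f|_m\le n^{-m/2}$ and $|f|\le n^{-m/4}$. For large $\lambda$ its truncation has
error at least of order $n^{-m/4}\lambda^{(m-1)/2}$, whereas Theorem \ref{worst}
guarantees an approximation with error $O(n^{-m/4}\lambda^{m/4})$. For
$\lambda=n$ the functions $f$ tend to zero uniformly, while the norms of their
truncations grow at least like $n^{(m-2)/4}$. The same holds for the real or the
imaginary part of $f$.

\section{Conclusion}
Under the smoothness condition of Hegland and Pestov, additive models with
independent predictors in $[0,1]$ always converge as the dimension grows. For
fixed $m$, the rate $n^{-m/4}$ holds for all marginals and cannot be improved.
With a common marginal, the rate $n^{-m/2}$ holds if and only if that marginal
satisfies a Poincar\'e inequality, and between the two extremes the error is
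the $m$-th power of the error for constants, up to a bounded factor. A bound $K$
on the Radon--Nikodym derivative enters the worst case only through $\log K$.
We have not determined the best constants in Theorems \ref{powerlaw} and
\ref{worst}, and the proofs of both use the boundedness of the predictors.

\end{document}
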